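# Isotropic versus Laplacian-Based Gaussian Fields on Metric Graphs: A Sharp Comparison for Completely Monotone Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian random fields on a metric graph are mostly built in two ways. Either a covariance function is composed with the resistance metric, or its spectral density is applied to the Laplacian of the graph, as for Whittle–Matérn fields. We compare the two constructions on every graph with Euclidean edges, for every matrix-valued completely monotone function that is nonsingular at the origin and vanishes at infinity. The two kernels define equivalent norms and, up to a Hilbert–Schmidt remainder, differ by one explicit term per vertex. As the sampling sites become dense, cokriging with one kernel when the other is true multiplies the mean squared error, in the limit, by at most $\max_v (d_v+2)^2/(8d_v)$, where $d_v$ is the degree of the vertex $v$. This is at most $9/8$ when no degree exceeds four. On every graph, some model attains the bound. We also determine exactly when the loss vanishes and when the two Gaussian laws are equivalent. In particular, on a graph other than a cycle, the isotropic Matérn field is equivalent to a Whittle–Matérn field for smoothness $\nu=1/2$, and is singular to every Laplacian-based field for $\nu<1/2$.

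## 1 Introduction

### 1.1 Context: Two Approaches to Random Fields on Networks

Data on roads, rivers and dendrites call for random fields indexed by all the points of a network. Two approaches dominate the literature.

The first composes a covariance function with a distance. Anderes et al. (2020) proved that completely monotone functions of the resistance metric are valid on every graph with Euclidean edges. Filosi et al. (2025) extended this approach to vector-valued fields. The resulting models have closed forms and constant variances.

The second works with the Laplacian of the graph. Its main instance is the Whittle–Matérn field of Bolin et al. (2024), which solves a stochastic partial differential equation. On the real line the two approaches give the same processes. On a graph they do not.

### 1.2 Challenge

Filosi et al. (2025) close their paper by describing a comparison between the approaches as extremely challenging. A user needs such a comparison to answer two questions. How much is lost by predicting with the wrong model? Can the data tell the models apart?

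To our knowledge, neither question has been answered for general graphs. Bolin et al. (2023a) study equivalence of measures and optimal prediction for Whittle–Matérn fields, and relate the first-order field to the exponential model on special graphs such as trees. Bolin et al. (2023b) show that isotropy and the Markov property are generally incompatible. Bolin and Simas (2026) recover the resistance metric as a limit of Whittle–Matérn variograms.

The general theory of misspecified prediction (Stein, 1999; Kirchner and Bolin, 2022) says when the asymptotic loss is zero. Here it usually is not, so its size has to be found.

### 1.3 Our Results: Road Map

1. Each isotropic kernel is paired with the Laplacian-based kernel having the same spectral density. Their difference is concentrated at the vertices (Theorem 3.1).
2. The asymptotic loss in prediction is bounded by a constant that depends only on the vertex degrees. This constant is optimal on every graph (Theorem 3.2).
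3. The correlation between adjacent increments decides whether the loss vanishes (Theorem 3.3) and whether the laws are equivalent (Theorem 3.4).
4. Even when the laws are singular, the information separating them grows at most logarithmically as the sites approach the vertices (Proposition 1).

The main device is to write both kernels as mixtures with the same matrix-valued measure. A single estimate for the exponential model, uniform in its range, then covers all models and any number of variables.

Several tools are classical. Bounds of Kantorovich type for prediction with a wrong covariance go back to Cleveland (1971). Our localisation argument adapts the IMS formula for Schrödinger operators (Cycon et al., 1987). Our criteria parallel the theory of dependence between past and future (Ibragimov and Rozanov, 1978), studied for fractional Brownian motion by Norros and Saksman (2009).

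Section 2 gives the background, Section 3 the general results and Section 4 their applications. Section 5 concludes. Proofs are in Appendix A, and Appendix B constructs the example that attains the optimal constant.

## 2 Mathematical Background

### 2.1 Notation

Fields are Gaussian, have zero mean and take values in $\mathbb R^p$, $p\ge1$. For a matrix-valued kernel $\mathbf K$ and finitely supported $\mathbb R^p$-valued measures $\mu,\mu'$, put

$$\mathbf K[\mu,\mu']=\iint \mu(\mathrm du)^\top\mathbf K(u,u')\,\mu'(\mathrm du'),\qquad \mathbf K[\mu]=\mathbf K[\mu,\mu].$$

If $\mathbf K$ is the covariance of $\boldsymbol Z$, then $\mathbf K[\mu]$ is the variance of $\int\boldsymbol Z^\top\mathrm d\mu$. We write $\preceq$ for the positive semidefinite order on matrices and kernels, $\mathbf A^-$ for the Moore–Penrose inverse and $\delta_u$ for the Dirac mass. Positive constants $c,C$ may depend on the graph, the model and the chosen cutoff functions.

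### 2.2 Graphs, metric and Laplacian

A graph with Euclidean edges $\mathcal G$ is a finite, simple, connected graph whose edges are intervals of positive length. Its vertex set is $V$, and $d_v$ is the degree of $v\in V$. The graph is a cycle exactly when all the degrees equal two.

Let $H^1$ be the space of continuous functions on $\mathcal G$ with a square-integrable derivative on each edge. The resistance metric $d_R$ has the following property (Anderes et al., 2020). For $o\in V$, the kernel

$$G_o(u,u')=\tfrac12\{d_R(o,u)+d_R(o,u')-d_R(u,u')\}$$

reproduces the space $\{f\in H^1:f(o)=0\}$ with squared norm $\int f'^2$.

The Kirchhoff Laplacian $-\Delta$ is the operator of the form $\int f'^2$ on $H^1$. It has orthonormal eigenfunctions $\varphi_k$ and eigenvalues $0=\lambda_0<\lambda_1\le\cdots$, with $\lambda_k$ of order $k^2$ (Berkolaiko and Kuchment, 2013). The $\varphi_k$ are sinusoids on each edge, and so are uniformly bounded.

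### 2.3 Classes of kernels used in the paper

A *profile* is a function

$$\boldsymbol\Psi(h)=\int_{(0,\infty)}e^{-th}\,\mathbf F(\mathrm dt),\qquad h\ge0,$$

where $\mathbf F$ is a finite measure with values in the symmetric positive semidefinite $p\times p$ matrices, and $\boldsymbol\Psi(0)$ is nonsingular. Its spectral density is

$$\widehat{\boldsymbol\Psi}(\omega)=\int\frac{2t}{t^2+\omega^2}\,\mathbf F(\mathrm dt).$$

The *isotropic kernel* and its *spectral partner* are

$$\mathbf K_I(u,u')=\boldsymbol\Psi(d_R(u,u')),\qquad \mathbf K_S(u,u')=\sum_{k\ge0}\widehat{\boldsymbol\Psi}(\sqrt{\lambda_k})\,\varphi_k(u)\varphi_k(u').$$

If $\boldsymbol\Psi$ is not integrable, we use $\int 2\max(1,t)^{-1}\mathbf F(\mathrm dt)$ in place of $\widehat{\boldsymbol\Psi}(0)$.

More generally, a kernel is *Laplacian-based* if it equals $\sum_k\mathbf S_k\varphi_k(u)\varphi_k(u')$ for positive semidefinite matrices $\mathbf S_k$ with summable traces.

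Let $\mathcal H$ be the completion of the finitely supported measures for the norm $\mathbf K_S[\mu]^{1/2}$. A kernel is called *compact*, or *Hilbert–Schmidt*, if its bilinear form is given by such an operator on $\mathcal H$.

We use the Feldman–Hájek theorem (Bogachev, 1998). Two centred Gaussian laws are equivalent if their kernels define equivalent norms and have a Hilbert–Schmidt difference for these norms. Otherwise the laws are singular.

### 2.4 Two indices of a profile

For measures on $[0,\infty)$, let $P$ and $Q$ be the forms of the kernels $\boldsymbol\Psi(|x-y|)$ and $\boldsymbol\Psi(x+y)$. Then $0\preceq Q\preceq P$, since this holds for each exponential. For the stationary process on $\mathbb R$ with covariance $\boldsymbol\Psi$, the ratio $Q[\mu]/P[\mu]$ is the correlation between a linear combination and its mirror image. Define

$$\rho_\varepsilon=\sup\Big\{\frac{Q[\mu]}{P[\mu]}:\ \mu\neq0\text{ has support in }[0,\varepsilon]\text{ and total mass }\mathbf 0\Big\},\qquad \rho=\lim_{\varepsilon\downarrow0}\rho_\varepsilon\in[0,1].$$

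Restricting the supremum to single increments $\mu=\boldsymbol a(\delta_h-\delta_0)$ gives a simpler index. With $\boldsymbol\gamma(h)=\boldsymbol\Psi(0)-\boldsymbol\Psi(h)$, it is

$$r(h)=1-\min_{\boldsymbol a\ne\mathbf 0}\frac{\boldsymbol a^\top\boldsymbol\gamma(2h)\boldsymbol a}{2\,\boldsymbol a^\top\boldsymbol\gamma(h)\boldsymbol a}\in(0,\tfrac12].$$

## 3 General Results

Throughout, $\mathcal G$ is any graph with Euclidean edges and $\boldsymbol\Psi$ is any profile.

### 3.1 The Contribution of the Vertices

A *cutoff* is a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near zero and has support in $[0,\ell_{\min}/2)$, where $\ell_{\min}$ is the shortest edge length. Let $|u|_v$ be the path distance from $u$ to $v$, and put

$$\mathbf J_v(u,u')=\chi(|u|_v)\,\chi(|u'|_v)\,\boldsymbol\Psi(|u|_v+|u'|_v),\qquad c_v=1-\frac2{d_v},\qquad a_v=\frac{1+(d_v-1)\rho}{1+\rho}.$$

**Theorem 3.1.**

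1. There are constants with $c\,\mathbf K_S\preceq\mathbf K_I\preceq C\,\mathbf K_S$.
2. For every cutoff, the kernel $\mathbf K_I-\mathbf K_S-\sum_{v\in V}c_v\mathbf J_v$ is Hilbert–Schmidt.
3. The essential spectrum of $\mathbf K_I$ on $\mathcal H$ has the same minimum and maximum as the set $\{1\}\cup\{a_v:v\in V\}$.

Thus the edge lengths and the cycles affect only the Hilbert–Schmidt remainder. In part 3 the graph enters through its degrees, and the model through the single number $\rho$.

### 3.2 Prediction with the Wrong Model

A *design* $\mathcal D$ is a finite set of pairs $(u,i)$, meaning that $Z_i(u)$ is observed. Different variables may have different sites. A sequence of designs is *dense* if, for each $i$, the distance from any point of $\mathcal G$ to the sites of $Z_i$ tends to zero.

Take one of $\mathbf K_I,\mathbf K_S$ as the true kernel and the other as the working kernel. Consider a predictand $\int\boldsymbol Z^\top\mathrm d\mu$ that is not a combination of the observations. Its *loss* is the true mean squared error of simple cokriging with the working kernel, divided by that of simple cokriging with the true kernel. Let $\Lambda(\mathcal D)$ be the supremum of the loss over all predictands and both choices of the true kernel.

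**Theorem 3.2.** For every dense sequence of designs,

$$\limsup_{n\to\infty}\Lambda(\mathcal D_n)\ \le\ \max_{v\in V}\frac{(1+a_v)^2}{4a_v}\ \le\ \max_{v\in V}\frac{(d_v+2)^2}{8d_v}.\tag{1}$$

The last constant is optimal on every graph. For either choice of the true kernel, there are a scalar profile and a dense sequence of designs along which the loss in predicting the value at one vertex tends to it.

The last constant is $25/24$ for a graph with all degrees equal to three. It is at most $9/8$ for any network of dead ends, three-way junctions and crossroads.

The proof gives slightly more. The bound (1) persists if either kernel is multiplied by a positive constant, or is changed by a compact kernel while its norm remains equivalent to that of $\mathcal H$.

**Theorem 3.3.** If $\mathcal G$ is not a cycle, the following are equivalent:

- (a) $\Lambda(\mathcal D_n)\to1$ for every dense sequence of designs;
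- (b) $\rho=0$;
- (c) $r(h)\to0$ as $h\to0$.

### 3.3 Equivalence of the Laws

On a cycle all the $c_v$ vanish, so Theorem 3.1 shows that the two laws are equivalent. The next result settles all other graphs.

**Theorem 3.4.** If $\mathcal G$ is not a cycle, the following are equivalent:

- (a) the laws with kernels $\mathbf K_I$ and $\mathbf K_S$ are equivalent;
- (b) the law with kernel $\mathbf K_I$ is equivalent to that of some Laplacian-based field;
- (c) $\displaystyle\int_0^1 r(h)^2\,\frac{\mathrm dh}{h}<\infty$.

The criteria in Theorems 3.3 and 3.4 differ. Take $p=1$ and a measure $F$ on $[1,\infty)$. The density $t^{-2}$ gives $r(h)$ of order $1/\log(1/h)$, so the laws are equivalent. The density $t^{-2}e^{\sqrt{\log t}}$ gives $r(h)$ of order $\{\log(1/h)\}^{-1/2}$, so the laws are singular although the loss tends to one.

**Proposition 1.** Let $0<h\le1/2$. Suppose that each site of a design is a vertex or lies at distance at least $h$ from all the vertices. Then both Kullback–Leibler divergences between the laws of the observations under $\mathbf K_I$ and $\mathbf K_S$ are at most $C\log(1/h)$, whatever the number of sites.

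## 4 Matérn Models and Matrix-Valued Metrics

The index $\rho$ can be computed when the spectral density has power tails.

**Proposition 2.** Suppose that $\omega^{\nu_i+\nu_j+1}\widehat\Psi_{ij}(\omega)\to B_{ij}$ as $\omega\to\infty$, where $\nu_i\in(0,1/2]$ and $\mathbf B$ is positive definite. Let $\boldsymbol\Theta(y)$ be the diagonal matrix with entries $\tan\{\pi(\nu_j+\mathrm iy)/2\}$. Then

$$\frac{1-\rho}{1+\rho}=\inf_{y\in\mathbb R,\ \boldsymbol w\in\mathbb C^p\setminus\{\mathbf 0\}}\frac{\boldsymbol w^*\boldsymbol\Theta(y)^*\,\mathbf B\,\boldsymbol\Theta(y)\boldsymbol w}{\boldsymbol w^*\mathbf B\boldsymbol w}.$$

If the $\nu_j$ are equal, or if $\mathbf B$ is diagonal, then $\rho=\cos(\pi\min_j\nu_j)$.

The Matérn function $\sigma^22^{1-\nu}\Gamma(\nu)^{-1}(\kappa h)^\nu\mathcal K_\nu(\kappa h)$ is a profile for $0<\nu\le1/2$. Its spectral partner is a Whittle–Matérn kernel.

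**Corollary 1.** Let $0<\nu\le1/2$. Consider the isotropic Matérn field and the Whittle–Matérn field with covariance operator $\tau^{-2}(\tilde\kappa^2-\Delta)^{-\nu-1/2}$, for any positive $\sigma,\kappa,\tau,\tilde\kappa$.

1. The bound (1) holds for this pair, with $\rho=\cos\pi\nu$.
2. If $\nu=1/2$, the laws are equivalent if and only if $2\kappa\sigma^2\tau^2=1$.
3. If $\nu<1/2$ and $\mathcal G$ is not a cycle, the isotropic field is singular to every Laplacian-based field. With $n$ equally spaced sites on each edge, endpoints included, its Kullback–Leibler divergence from its spectral partner is of exact order $\log n$.

| Model | $d_v=1$ | $d_v=2$ | $d_v=3$ | $d_v=4$ |
|---|---|---|---|---|
| Matérn, $\nu=0.5$ | 0 | 0 | 0 | 0 |
| Matérn, $\nu=0.4$ | 1.9 | 0 | 1.2 | 3.8 |
| Matérn, $\nu=0.25$ | 7.4 | 0 | 3.1 | 9.4 |
| Any profile, any $p$ | 12.5 | 0 | 4.2 | 12.5 |

*Table 1. Upper bounds from (1) on the asymptotic excess mean squared error, in percent and rounded up.*

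So far all the entries of the kernel have used the same metric. Filosi et al. (2025) also introduce a matrix-valued metric $\mathbf D$ with diagonal entries $d_R$. It is the pseudo-variogram of an auxiliary field, whose Brownian bridges have a cross-correlation $\beta$. For rough variables, this model behaves at small scales like one with independent components.

**Proposition 3.** Let $0\le\beta<1$, and suppose that $\Psi_{ii}'(0+)=-\infty$ for all $i$. Build $\mathbf K_I$, $\mathbf K_S$ and $\rho$ from the diagonal profile $\operatorname{diag}(\Psi_{11},\dots,\Psi_{pp})$. Then $\mathbf K_D=[\Psi_{ij}(D_{ij})]_{i,j=1}^p$ defines an equivalent norm on $\mathcal H$, and $\mathbf K_D-\mathbf K_I$ is compact. In particular, (1) holds with $\mathbf K_D$ in place of $\mathbf K_I$.

## 5 Conclusions

For completely monotone models, the small-scale difference between the two approaches sits at the vertices of degree other than two. It is often enough to make the laws singular. Its cost in prediction is nevertheless small when the degrees are small, so either model can stand in for the other on a densely sampled network.

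The comparison has limits. It is asymptotic on a fixed graph, and the constants in part 1 of Theorem 3.1 depend on the graph and the profile. We prove that the last constant in (1) is optimal, but make no such claim for the intermediate one. Differentiable fields lie outside the completely monotone class. It would be natural to extend the comparison to the smooth models that Alegría (2026) obtains on trees by changing the metric.

## Appendix A. Technical Results and Proofs

### A.1 Reduction to the exponential model

Put $E_t=e^{-td_R}$, and let $W_t$ be the kernel of $2t(t^2-\Delta)^{-1}$. If $\boldsymbol\Psi$ is not integrable and $t<1$, replace the eigenvalue $2/t$ of $W_t$ on the constants by $2$. Then

$$\mathbf K_I=\int E_t\,\mathbf F(\mathrm dt),\qquad \mathbf K_S=\int W_t\,\mathbf F(\mathrm dt),\qquad \mathbf J_v=\int g_{v,t}\otimes g_{v,t}\,\mathbf F(\mathrm dt),$$

where $g_{v,t}(u)=\chi(|u|_v)e^{-t|u|_v}$. Comparing eigenvalues gives $W_t\succeq\min(t,1/t)W_1$, so

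$$\mathbf K_S\succeq c\,W_1\mathbf I_p.\tag{2}$$

Write $|\mathbf R|_{\mathbf K}$ for the Hilbert–Schmidt norm of a form $\mathbf R$ relative to $\mathbf K$. It is the norm of $\mathbf R$ in the tensor square of the reproducing kernel space of $\mathbf K$, and it decreases when $\mathbf K$ increases.

For $t\ge1$, the kernel $W_t$ reproduces $H^1$ with $\|f\|_t^2=(2t)^{-1}\int(f'^2+t^2f^2)$. Hence a continuous scalar kernel $R$ satisfies

$$|R|_{W_t}^2=\frac14\sum_{i,j\in\{0,1\}}t^{2-2i-2j}\iint(\partial_x^i\partial_y^jR)^2,\tag{3}$$

with weak derivatives taken on each product of two edges.

Call a family $(R_t)_{t>0}$ *negligible* if $|R_t|_{W_t}\le Ct^{-1/2}$ for $t\ge1$ and $\int_{(0,1)}|R_t|_{W_1}\operatorname{tr}\mathbf F(\mathrm dt)<\infty$.

**Lemma A.1.** If $(R_t)$ is negligible, then $\int R_t\,\mathbf F(\mathrm dt)$ is Hilbert–Schmidt.

*Proof.* The range $t<1$ is covered by (2). For $t\in I=[2^j,2^{j+1})$, $j\ge0$, we have $\frac12W_{2^j}\preceq W_t\preceq2W_{2^j}$. Thus $\mathbf K_S\succeq\frac12W_{2^j}\mathbf F(I)$, and the triangle inequality gives

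$$\Big|\int_IR_t\,\mathbf F(\mathrm dt)\Big|_{\mathbf K_S}\le2\int_I|R_t|_{W_{2^j}}\operatorname{tr}\{\mathbf F(I)^-\mathbf F(\mathrm dt)\}\le4p\sup_{t\in I}|R_t|_{W_t}.\tag{4}$$

Sum over $j$. ∎

Inequality (4) holds for trace norms too, with the same proof.

**Lemma A.2.** The following families are negligible:

- (a) $E_t-W_t-\sum_vc_v\,g_{v,t}\otimes g_{v,t}$;
- (b) $\chi(|u|_v)\chi(|u'|_v)\{E_t(u,u')-e^{-ts(u,u')}\}$, where $s$ is the path distance within the star of edges at $v$;
- (c) $\phi E_t$ and $\phi W_t$, where $\phi$ is continuous on $\mathcal G\times\mathcal G$, is smooth on each product of closed edges, and satisfies $\phi(u,u)=0$.

*Proof.* Divide $\mathcal G\times\mathcal G$ into cells: the rectangles $e\times e'$ with $e\ne e'$, and the two triangles of each square $e\times e$. On a triangle put $s=|x-y|$. If $e\ne e'$ share a vertex, measure $x,y$ from it and put $s=x+y$. Call the remaining cells *far*, and put $s=1$ there.

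The explicit formula for $d_R$ (Filosi et al., 2025, Propositions 6 and 8) shows that it is a polynomial on each cell. On the cells that are not far, $d_R=s-q$. Here $q$ is a multiple of $(x-y)^2$ on a triangle and a homogeneous quadratic on a rectangle. Thus $|q|\le Cs^2$ and $|\nabla q|\le Cs$. By compactness, $d_R\ge cs$ on every cell.

Let $t\ge1$. For an end $b$ of an edge, let $x_b$ be the distance to it along that edge. On $e\times e'$,

$$W_t(x,y)=\mathbb 1_{e=e'}\,e^{-t|x-y|}+\sum_{b\text{ end of }e}\ \sum_{b'\text{ end of }e'}[\mathbf S(\mathbf I-\mathbf T_t\mathbf S)^{-1}]_{bb'}\,e^{-t(x_b+y_{b'})}.$$

Here $S_{bb'}=2/d_v-\mathbb 1_{b=b'}$ if both ends lie at the same vertex $v$, and $S_{bb'}=0$ otherwise. The matrix $\mathbf T_t$ exchanges the two ends of each edge $e$ and multiplies by $e^{-t\ell(e)}$. The formula expresses the vertex conditions, which say that the outgoing amplitudes are $\mathbf S$ times the incoming ones (Kostrykin et al., 2007).

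The matrix $\mathbf S$ is orthogonal, so the matrix in brackets is $\mathbf S+O(e^{-ct})$. Therefore $W_t=0$ on the far cells and

$$W_t=e^{-ts}-\sum_vc_v\,g_{v,t}\otimes g_{v,t}\tag{5}$$

on the others, up to errors that are $O(e^{-ct})$ together with their derivatives of order at most two. Up to such errors, the kernel in (a) vanishes on the far cells. On the others it equals

$$E_t-e^{-ts}=\int_0^1tq\,e^{-t(s-\theta q)}\,\mathrm d\theta.$$

Differentiation shows that the kernels in (a) and (b) satisfy, on each cell,

$$|\partial_x^i\partial_y^jR_t|\le C\,t^{i+j-1}e^{-cts},\qquad i,j\in\{0,1\}.\tag{6}$$

The kernels $E_t$ and $W_t$ satisfy the same bound with $t^{i+j}$ in place of $t^{i+j-1}$. Since $|\phi|\le Cs$, the kernels in (c) satisfy (6).

Across the diagonal of $e\times e$, the $x$-derivatives of $E_t$, $W_t$ and $e^{-ts}$ all jump by $-2t$. The jumps cancel in (a) and (b), and are multiplied by zero in (c). Each listed kernel is therefore $C^1$ on $e\times e$, and its weak derivatives are the cellwise ones. Now (3) and (6) give $|R_t|^2_{W_t}\le C\iint e^{-2cts}\le C/t$.

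Let $t<1$. Comparing eigenvalues gives $|W_t-tW_1|_{W_1}\le C/t$, or $\le C$ under the convention for a non-integrable profile. In either case the bound is integrable against $\operatorname{tr}\mathbf F$. Multiplication by $\phi$ is bounded for the norm (3), so we may replace $W_t$ by $tW_1$. The resulting kernels have no jumps and have uniformly bounded cellwise derivatives. Hence $|R_t|_{W_1}\le C$ for them. ∎

*Proof of Theorem 3.1, parts 1 and 2.* Part 2 follows from Lemmas A.1 and A.2(a).

The functions $g_{v,t}$ have disjoint supports, and $\|g_{v,t}\|_t^2\to d_v/2$ as $t\to\infty$. For $t<1$ they are bounded in $H^1$. With (2), this gives $\mathbf J_v\preceq C\mathbf K_S$, and hence the upper bound in part 1.

Relative to $W_t$, the nonzero eigenvalues of $\sum_vc_v\,g_{v,t}\otimes g_{v,t}$ tend to the numbers $d_v/2-1\ge-1/2$. By Lemma A.2(a), there is $T\ge1$ with $E_t\succeq W_t/4$ for $t\ge T$. Enlarge $T$ so that $\mathbf F((0,T))$ is nonsingular.

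For $t<T$, put $f_t=e^{-td_R(o,\cdot)}$. By the Schur product theorem,

$$E_t=(f_t\otimes f_t)\,e^{2tG_o}\succeq(f_t\otimes f_t)(1+2tG_o)\succeq c\,t\,W_1.\tag{7}$$

The last step holds because $1+G_o$ reproduces $H^1$ with an equivalent norm, and multiplication by $1/f_t$ is bounded on $H^1$ uniformly in $t<T$. Thus $\mathbf K_I\succeq cW_1\mathbf I_p$. Since $\int_{(0,T)}W_t\,\mathbf F(\mathrm dt)\preceq CW_1\mathbf I_p$, the lower bound follows. ∎

### A.2 Localisation and prediction

A sequence in $\mathcal H$ is *null* if it converges weakly to zero. If $\mathbf R$ is compact, $(\mu_n)$ is null and $(\mu_n')$ is bounded, then $\mathbf R[\mu_n,\mu_n']\to0$.

**Lemma A.3.** A sequence of measures of total mass zero that is bounded in $\mathcal H$, and whose supports shrink to a point $u_0$, is null.

*Proof.* It suffices to show that $\int\varphi_k\,\mathrm d\mu_n\to\mathbf 0$ for each $k$. Let $f_n$ be $\varphi_k-\varphi_k(u_0)$ multiplied by a piecewise linear function equal to one on the support of $\mu_n$. We can choose the $f_n$ with bounded Lipschitz constants and shrinking supports, so that $\|f_n\|_1\to0$. Then $\int\varphi_k\,\mathrm d\mu_n=\int f_n\,\mathrm d\mu_n\to\mathbf 0$ by (2). ∎

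Fix $\varepsilon<\ell_{\min}/4$. Choose functions $\zeta_v$, $v\in V\cup\{0\}$, smooth on each edge, with $\sum_v\zeta_v^2=1$. For $v\in V$ we require that $\zeta_v=1$ near $v$ and that $\zeta_v=0$ where $|u|_v>\varepsilon$. Let $a_{v,\varepsilon}$ be $a_v$ with $\rho_\varepsilon$ in place of $\rho$, and put $a_{0,\varepsilon}=1$.

**Lemma A.4.** Multiplication by $\zeta_v$ is bounded on $\mathcal H$. For $\mathbf K\in\{\mathbf K_I,\mathbf K_S\}$, the forms

$$\mathbf K[\mu,\mu']-\sum_v\mathbf K[\zeta_v\mu,\zeta_v\mu']\qquad\text{and}\qquad\mathbf K[\zeta_v\mu,\mu']-\mathbf K[\mu,\zeta_v\mu']$$

are compact. If $(\mu_n)$ is null, then $\mathbf K_I[\zeta_v\mu_n]$ lies between $\mathbf K_S[\zeta_v\mu_n]$ and $a_{v,\varepsilon}\mathbf K_S[\zeta_v\mu_n]$, up to $o(1)$.

*Proof.* Compactness follows from Lemma A.2(c), with $\phi=1-\sum_v\zeta_v\otimes\zeta_v$ and with $\phi=\zeta_v(u)-\zeta_v(u')$. Boundedness of the first form for $\mathbf K_S$ implies that each multiplication is bounded.

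For the index $0$, the last claim follows from part 2 of Theorem 3.1, with a cutoff supported where $\zeta_0=0$.

Now let $v\in V$ and $d=d_v$, and take a cutoff equal to one on $[0,\varepsilon]$. A measure $\mu$ supported within $\varepsilon$ of $v$ splits into measures $\mu^1,\dots,\mu^d$ on $[0,\varepsilon]$, one for each edge. The atom at $v$ may be shared arbitrarily. Put $\bar\mu=\sum_i\mu^i$. The form of the kernel $\boldsymbol\Psi(s(u,u'))$ on the star is $\sum_i(P-Q)[\mu^i]+Q[\bar\mu]$. By Lemma A.2(a) and (b), modulo compact forms,

$$\mathbf K_I[\mu]=\mathbf K_S[\mu]+c_vQ[\bar\mu],\qquad \mathbf K_S[\mu]=\sum_i(P-Q)[\mu^i]+\frac2dQ[\bar\mu]\ \ge\ \frac1d(P+Q)[\bar\mu].\tag{8}$$

The inequality is the convexity of $P-Q$. It is an equality when the $\mu^i$ coincide.

By density we may take $\mu_n$ finitely supported. The total mass of the null sequence $\zeta_v\mu_n$ tends to zero. We cancel it by an atom at $v$, at a cost of $o(1)$ in norm. For the resulting measures,

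$$0\le Q[\bar\mu]\le\frac{\rho_\varepsilon}{1+\rho_\varepsilon}(P+Q)[\bar\mu].$$

The claim follows from (8), because $1+(d-2)\rho_\varepsilon/(1+\rho_\varepsilon)=a_{v,\varepsilon}$. ∎

*Proof of Theorem 3.1, part 3.* The extremes of the essential spectrum are the extreme limits of $\mathbf K_I[\mu_n]$ over null sequences with $\mathbf K_S[\mu_n]=1$. By Lemma A.4, on letting $\varepsilon\to0$, all such limits lie in the convex hull of $\{1\}\cup\{a_v\}$.

To attain $a_v$, take measures $\bar\mu_n$ of mass zero on $[0,1/n]$ with $Q[\bar\mu_n]/P[\bar\mu_n]\to\rho$. Spread them equally over the edges at $v$ and normalise. The sequence is null by Lemma A.3, and equality in (8) gives the limit $a_v$. The value $1$ is attained by increments shrinking to the midpoint of an edge. ∎

*Proof of the bound (1).* Let $\mathbf K_1$ be the working kernel and $\mathbf K_2$ the true one. Let $\mathcal H_n\subset\mathcal H$ be spanned by the observations in $\mathcal D_n$. By continuity of the kernels, the distance from any fixed element of $\mathcal H$ to $\mathcal H_n$ tends to zero.

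A cokriging error $e$ under $\mathbf K_1$ is $\mathbf K_1$-orthogonal to $\mathcal H_n$. Its loss is $1/(1-\varrho^2)$, where $\varrho$ is the largest $\mathbf K_2$-correlation between $e$ and an element of $\mathcal H_n$. So take such errors $e_n$, and $y_n\in\mathcal H_n$, with $\mathbf K_2[e_n]=\mathbf K_2[y_n]=1$. We must bound the limit points of $\mathbf K_2[e_n,y_n]$, and may pass to subsequences.

The sequence $(e_n)$ is null. Suppose that $y_n\to y$ weakly. Subtract from $y_n$ the projection of $y$ on $\mathcal H_n$. This makes $(y_n)$ null, keeps $\limsup\mathbf K_2[y_n]\le1$, and changes $\mathbf K_2[e_n,y_n]$ by $o(1)$.

The observations are point values, so $\zeta_v^2y_n\in\mathcal H_n$. Lemma A.4 then gives

$$\mathbf K_1[\zeta_ve_n,\zeta_vy_n]=\mathbf K_1[e_n,\zeta_v^2y_n]+o(1)=o(1).$$

Let $\mathbf G^v$ and $\mathbf N^v$ be the limiting Gram matrices of $(\zeta_ve_n,\zeta_vy_n)$ under $\mathbf K_1$ and $\mathbf K_2$, respectively. Then $\mathbf G^v$ is diagonal. Applying Lemma A.4 to linear combinations of $e_n$ and $y_n$ gives $m\mathbf G^v\preceq\mathbf N^v\preceq M\mathbf G^v$, with $M/m=\max(a_{v,\varepsilon},1/a_{v,\varepsilon})$.

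Changing the sign of one coordinate preserves the form $\mathbf G^v$. It therefore changes the form $\mathbf N^v$ by a factor of at most $M/m$. Evaluating at $(\sqrt{N^v_{22}},\pm\sqrt{N^v_{11}})$ yields

$$|N^v_{12}|\le\frac{|a_{v,\varepsilon}-1|}{a_{v,\varepsilon}+1}\sqrt{N^v_{11}N^v_{22}}.$$

By Lemma A.4, $\mathbf K_2[e_n,y_n]\to\sum_vN^v_{12}$, while $\sum_vN^v_{11}\le1$ and $\sum_vN^v_{22}\le1$. The Cauchy–Schwarz inequality bounds the limiting correlation by $\max_v|a_{v,\varepsilon}-1|/(a_{v,\varepsilon}+1)$. Letting $\varepsilon\to0$ gives the first inequality in (1). The second holds because $a_v$ lies between $1$ and $d_v/2$.

Rescaling a kernel does not change the loss. A compact perturbation does not change the limiting Gram matrices. This proves the extension stated after Theorem 3.2. Optimality is proved in Appendix B. ∎

### A.3 The two criteria

Write $\eta=1-e^{-th}$. Then $\boldsymbol\gamma(h)=\int\eta\,\mathrm d\mathbf F$, and $r(h)$ is the least number such that

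$$\int\eta^2\,\mathrm d\mathbf F\preceq2r(h)\,\boldsymbol\gamma(h).\tag{9}$$

Let $\boldsymbol a_h$ be a vector giving equality in (9), with $\boldsymbol a_h^\top\boldsymbol\gamma(h)\boldsymbol a_h=1$.

**Lemma A.5.** If $r(h)\to0$, each $\mathbf J_v$ is compact. If $\int_0^1r(h)^2\,\mathrm dh/h<\infty$, each $\mathbf J_v$ is Hilbert–Schmidt.

*Proof.* Changing $h$ by a factor of at most two changes $\eta$, and hence $r$, by a bounded factor. So $r(h)\to0$ in both cases. Choose $\ell<\min(1,\ell_{\min}/2)$ with $r\le1/8$ on $(0,2\ell]$.

Put $\mathbf m(h)=\int_{(0,1/h]}t\,\mathbf F(\mathrm dt)$, which is non-increasing in $h$. We have $\eta\le th$ always, and $\eta\le2\eta^2$ when $th>1$. Thus $\boldsymbol\gamma(h)\preceq h\,\mathbf m(h)+4r(h)\boldsymbol\gamma(h)$, which gives $\boldsymbol\gamma(h)\preceq2h\,\mathbf m(h)$ for $h\le2\ell$. Since $(th)^2e^{-th}\le\eta^2$, it follows that

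$$0\preceq\boldsymbol\Psi''(h)\preceq\frac{4r(h)}h\,\mathbf m(h),\qquad h\le2\ell.\tag{10}$$

For a measure $\mu$, put $M(x)=\mu\{u:|u|_v\le x\}$. First let $\mu$ be scalar, $t\ge1$ and $b=\min(\ell,1/t)$. Define $f(u)=\int_{|u|_v}^bM$ for $|u|_v<b$, and $f=0$ elsewhere. Then

$$\int f\,\mathrm d\mu=\int_0^bM^2,\qquad \|f\|_t^2\le\frac{d_v}t\int_0^bM^2.$$

Hence $W_t[\mu]\ge(t/d_v)\int_0^bM^2$. This also holds for $t<1$, since $W_t\succeq tW_1$. Integration against $\mathbf F$ gives, for vector-valued $\mu$,

$$\mathbf K_S[\mu]\ge\frac1{d_v}\int_0^\ell M(x)^\top\mathbf m(x)M(x)\,\mathrm dx.$$

So the map $\mu\mapsto\mathbf m^{1/2}M$ is bounded from $\mathcal H$ to $L^2((0,\ell);\mathbb R^p)$.

Replace $g_{v,t}$ by $(e^{-t|u|_v}-e^{-t\ell})_+$. The difference has norm $O(e^{-ct})$ in $\|\cdot\|_t$ for $t\ge1$, and is bounded in $H^1$ for $t<1$. By Lemma A.1, this changes $\mathbf J_v$ by a Hilbert–Schmidt kernel. The new form is

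$$\int_0^\ell\!\!\int_0^\ell M(x)^\top\boldsymbol\Psi''(x+y)M(y)\,\mathrm dx\,\mathrm dy.$$

It remains to study the integral operator with kernel $\mathbf m(x)^{-1/2}\boldsymbol\Psi''(x+y)\mathbf m(y)^{-1/2}$. By (10) and the monotonicity of $\mathbf m$, this matrix has norm at most $4r(x+y)/(x+y)$. The squared Hilbert–Schmidt norm is thus at most $16p\int_0^{2\ell}r(h)^2\,\mathrm dh/h$.

For compactness, split the kernel at $x+y=h_0$. The part with $x+y>h_0$ is a bounded function, so it defines a compact operator. By Hilbert's inequality, the rest has operator norm at most $4\pi\sup_{h\le h_0}r(h)$, which tends to zero with $h_0$. ∎

When $\mathcal G$ is not a cycle, fix a vertex $v$ with $d_v\ne2$ and an edge at $v$. Denote the points of this edge by their distance from $v$ along it. On the edge, $d_R(x,y)$ is a function of $|x-y|$ and is at most $|x-y|$.

*Proof of Theorem 3.3.* By (1), (b) implies (a). If (c) holds, Lemma A.5 makes $\mathbf K_I-\mathbf K_S$ compact. Part 3 of Theorem 3.1 then gives $a_v=1$, which is (b).

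Suppose that (c) fails, so that $r(h)\ge r_0>0$ along a sequence $h\to0$. Put

$$e_h=\boldsymbol a_h(\delta_0-2\delta_h+\delta_{2h}),\qquad y_h=\boldsymbol a_h(\delta_0-\delta_{2h}).$$

Both are bounded for $\mathbf K_I$, and hence null by Lemma A.3. By symmetry, $e_h$ is $\mathbf K_I$-orthogonal to $\mathcal I_h=\mathbb R^p(\delta_0-\delta_{2h})$. On the other hand, for small $h$, the Cauchy–Schwarz inequality gives

$$\mathbf J_v[e_h,y_h]\ge\int\eta^3\,\boldsymbol a_h^\top\mathrm d\mathbf F\,\boldsymbol a_h\ge\Big(\int\eta^2\,\boldsymbol a_h^\top\mathrm d\mathbf F\,\boldsymbol a_h\Big)^2\ge4r_0^2.$$

By part 2 of Theorem 3.1, $|\mathbf K_S[e_h,y_h]|$ stays away from zero.

Take a dense sequence of designs in which all the variables are observed at $v$. Add to the $n$th design all the variables at the point $2h$. Its span becomes $\mathcal H_n+\mathcal I_h$. For fixed $n$, Lemma A.3 shows that $e_h$ and $\mathcal I_h$ become orthogonal to $\mathcal H_n$ as $h\to0$.

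We can therefore choose $h=h_n\to0$ so that the $\mathbf K_I$-projection of $e_h$ on the enlarged span tends to zero. The cokriging error of $e_h$ under $\mathbf K_I$ is then $e_h+o(1)$. Its $\mathbf K_S$-correlation with the observed combination $y_h$ stays away from zero, so (a) fails. ∎

**Lemma A.6.** Suppose that $\mathcal G$ is not a cycle and $\limsup_{h\to0}r(h)<1/2$. For all sufficiently small $h$, put $h_j=2^{-j}h$ and $x_j=\boldsymbol a_{h_j}(\delta_{h_j}-\delta_0)$. If a closed subspace $\mathcal L\subset\mathcal H$ contains $x_0,\dots,x_N$, then

$$\sum_{j=0}^Nr(h_j)^2\le C\,(1+|\mathbf K_I-\mathbf K_S|_{\mathcal L}^2).$$

Here $|\cdot|_{\mathcal L}$ is the Hilbert–Schmidt norm of the restriction to $\mathcal L$, and $C$ does not depend on $h$, $N$ or $\mathcal L$.

*Proof.* The assumption gives $\theta<1$ with $\boldsymbol\gamma(h)\preceq\theta^2\boldsymbol\gamma(2h)$ for small $h$. For $j\ge k$ we have $\mathbf K_I[x_j,x_k]=\boldsymbol a_{h_j}^\top\mathbf N\boldsymbol a_{h_k}$, where

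$$\mathbf N=\boldsymbol\gamma(d_R(0,h_j))+\boldsymbol\gamma(d_R(0,h_k))-\boldsymbol\gamma(d_R(h_j,h_k)).$$

Each $1-e^{-td_R}$ is a metric, so $0\preceq\mathbf N\preceq2\boldsymbol\gamma(h_j)$. Hence $|\mathbf K_I[x_j,x_k]|\le2\theta^{j-k}$, and the Gram matrix of $(x_j)$ is bounded on $\ell^2$. Consequently, $\sum_{j\le N}\mathbf R[x_j]^2\le C|\mathbf R|^2_{\mathcal L}$ for every form $\mathbf R$.

Apply this to $\mathbf R=\sum_wc_w\mathbf J_w$, for which $\mathbf R[x_j]=2c_vr(h_j)$. Part 2 of Theorem 3.1 finishes the proof. ∎

*Proof of Theorem 3.4.* By Theorem 3.1 and Lemma A.5, (c) implies (a).

If (a) holds, then $\mathbf K_I-\mathbf K_S$ is Hilbert–Schmidt. Part 3 of Theorem 3.1 gives $\rho=0$, so $r(h)\to0$. Lemma A.6 with $\mathcal L=\mathcal H$ bounds $\sum_jr(2^{-j}h)^2$ uniformly in small $h$. Integrating against $\mathrm dh/h$ over one dyadic interval gives (c).

Clearly (a) implies (b). Conversely, suppose that a Laplacian-based kernel $\mathbf K'$ gives a law equivalent to that of $\mathbf K_I$. The space $\mathcal H$ is the orthogonal sum of the blocks $\mathbb R^p\varphi_k(u)\,\mathrm du$. The form $\mathbf K'-\mathbf K_S$ is block diagonal, and differs from $\sum_vc_v\mathbf J_v$ by a Hilbert–Schmidt form. We show that the diagonal blocks of each $\mathbf J_v$ have square-summable norms. It then follows that $\mathbf K'-\mathbf K_S$ is Hilbert–Schmidt, and hence so is $\mathbf K_I-\mathbf K_S$.

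Integration by parts gives

$$(t^2+\lambda_k)\int g_{v,t}\varphi_k=d_v\,t\,\varphi_k(v)+\int(t^2g_{v,t}-g_{v,t}'')\varphi_k=O(1+t),$$

uniformly in $k$. For $k\ge1$, this and (2) yield

$$\int\Big(\int g_{v,t}\varphi_k\Big)^2\mathbf F(\mathrm dt)\preceq C\lambda_k^{-2}\mathbf I_p+C\lambda_k^{-1/2}\widehat{\boldsymbol\Psi}(\sqrt{\lambda_k})\preceq C\lambda_k^{-1/2}\widehat{\boldsymbol\Psi}(\sqrt{\lambda_k}).$$

The $k$th block therefore has norm $O(1/k)$. ∎

*Proof of Proposition 1.* Let $\mathcal L$ be the span of the observations, and let $\theta_i$ be the eigenvalues of $\mathbf K_I$ relative to $\mathbf K_S$ on $\mathcal L$. They lie in a fixed interval $[c,C]$. Both divergences are therefore comparable to $\sum_i(\theta_i-1)^2=|\mathbf K_I-\mathbf K_S|_{\mathcal L}^2$. Each $\mathbf J_v$ is positive and bounded, so it suffices to bound its trace on $\mathcal L$ by $C\log(1/h)$.

Restrict to the measures with no atom at $v$. This subspace has codimension at most $p$, so the trace changes by at most $C$. On it we may replace $|u|_v$ by $\max(|u|_v,h)$ in the definition of $g_{v,t}$. The modified function is bounded in $H^1$ for $t<1$. For $t\ge1$, its squared norm in $\|\cdot\|_t$ is at most $C(1+th)e^{-2th}$.

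The trace version of (4) now gives the bound $C+C\sum_{j\ge0}(1+2^jh)e^{-2^{j+1}h}\le C\log(1/h)$. ∎

### A.4 Proofs for Section 4

*Proof of Proposition 2.* Let $\mu$ have mass zero and support in $[0,\varepsilon]$. Let $\boldsymbol c$ and $\boldsymbol s$ be its cosine and sine transforms. Then

$$(P+Q)[\mu]=\frac2\pi\int_0^\infty\boldsymbol c^\top\widehat{\boldsymbol\Psi}\boldsymbol c\,\mathrm d\omega,\qquad(P-Q)[\mu]=\frac2\pi\int_0^\infty\boldsymbol s^\top\widehat{\boldsymbol\Psi}\boldsymbol s\,\mathrm d\omega.$$

The infimum of the second quantity divided by the first is $(1-\rho_\varepsilon)/(1+\rho_\varepsilon)$.

We first replace $\widehat{\boldsymbol\Psi}$ by the pure power $[B_{ij}\omega^{-\nu_i-\nu_j-1}]$. With $M(x)=\mu([0,x])$,

$$|\boldsymbol c|^2+|\boldsymbol s|^2=\omega^2|\widehat M|^2\le\varepsilon\,\omega^2\|M\|_{L^2}^2.$$

For either density, a fixed bounded range of frequencies thus contributes $O(\varepsilon)\|M\|_{L^2}^2$. Since $\omega^2\widehat{\boldsymbol\Psi}(\omega)\succeq c\mathbf I_p$ for $\omega\ge1$, Plancherel's identity gives $P[\mu]\ge c\|M\|_{L^2}^2$ for small $\varepsilon$. At high frequencies, the two densities agree up to a factor $1+o(1)$ in the matrix order. So the replacement does not change the limit as $\varepsilon\to0$. For the pure power, dilation and rescaling of the components remove the restriction on the support.

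Put $z_j=-\nu_j-\mathrm iy$. The Mellin transform of $c_j$ is

$$w_j(y)=\int_0^\infty\omega^{z_j-1}c_j(\omega)\,\mathrm d\omega=\Gamma(z_j)\cos(\pi z_j/2)\int x^{-z_j}\mu_j(\mathrm dx).$$

That of $s_j$ is $\tan(\pi z_j/2)\,w_j(y)$. By the Mellin–Plancherel identity, the quotient becomes

$$\int\boldsymbol w^*\boldsymbol\Theta^*\mathbf B\boldsymbol\Theta\boldsymbol w\,\mathrm dy\Big/\int\boldsymbol w^*\mathbf B\boldsymbol w\,\mathrm dy.$$

An atom at zero absorbs the mass constraint. Hence $\int x^{-z_j}\mu_j(\mathrm dx)$ is an arbitrary real combination of the functions $e^{\mathrm i\xi y}$, $\xi\in\mathbb R$. The factor in front of it is square-integrable and never zero. The resulting functions $\boldsymbol w$ are therefore dense among the $L^2$ functions with $\boldsymbol w(-y)=\overline{\boldsymbol w(y)}$. Concentrating them near a pair $\pm y$ gives the stated infimum.

The special cases follow from

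$$|\tan\{\pi(\nu+\mathrm iy)/2\}|^2=\frac{\cosh\pi y-\cos\pi\nu}{\cosh\pi y+\cos\pi\nu}.\qquad∎$$

*Proof of Corollary 1.* The Matérn spectral density is proportional to $(\kappa^2+\omega^2)^{-\nu-1/2}$. The eigenvalues of the Whittle–Matérn kernel are thus a constant times those of $\mathbf K_S$, up to factors $1+O(k^{-2})$. Part 1 follows from Proposition 2 and the extension of (1).

For $\nu=1/2$, we have $r(h)=(1-e^{-\kappa h})/2$, and the spectral density is $2\kappa\sigma^2/(\kappa^2+\omega^2)$. Theorem 3.4 and the Feldman–Hájek theorem give part 2.

For $\nu<1/2$, we have $r(h)\to1-2^{2\nu-1}\in(0,1/2)$. Theorem 3.4 gives singularity. Proposition 1 and Lemma A.6 give the upper and lower bounds on the divergence. ∎

*Proof of Proposition 3.* Let $\mathbf C$ be the covariance of the auxiliary field that defines $\mathbf D$. This field is a linear interpolation of vertex values plus independent bridges. The vertex covariance matrix has only the constant vectors in its null space (Filosi et al., 2025, Proposition 3). The correlation matrix of the bridges dominates $(1-\beta)\mathbf I_p$. The kernel $1+G_o$ has the same structure with $p=1$, so

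$$\mathbf 1_{p\times p}+\mathbf C\succeq c\,(1+G_o)\,\mathbf I_p.$$

In particular, $D_{ij}\ge c$ for $i\ne j$. Also, $e^{-tD_{ij}(u,u')}=e^{-tC_{ii}(u,u)}e^{-tC_{jj}(u',u')}e^{2tC_{ij}(u,u')}$. The argument of (7), followed by the entrywise product with $\mathbf F$, gives $\mathbf K_D\succeq cW_1\mathbf I_p$.

For $i\ne j$, the function $D_{ij}$ is a polynomial on each cell. On $e\times e$ it is $\beta|x-y|$ plus a polynomial. Put $b(u)=-\beta\Psi_{ij}'(D_{ij}(u,u))$. Then $\Psi_{ij}(D_{ij})-b(u)W_1$ has no derivative jump across the diagonal, so its norm (3) with $t=1$ is finite. Multiplication by $b$ is bounded on $H^1$. Hence $\mathbf K_D-\mathbf K_I$ is a bounded form relative to $W_1\mathbf I_p$.

The assumption $\Psi_{ii}'(0+)=-\infty$ means that $\omega^2\widehat\Psi_{ii}(\omega)\to\infty$. So $W_1\mathbf I_p$ is compact and injective on $\mathcal H$. It follows that $\mathbf K_D-\mathbf K_I$ is compact and that $\mathbf K_D$ is injective. By the Fredholm alternative, $\mathbf K_D$ is invertible. ∎

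## Appendix B. A Worked Example

We construct a scalar profile that attains the last constant in (1). Let $v$ be a vertex at which the maximum is reached, and put $d=d_v$. By (5), the variances $E_t(v,v)$ and $W_t(v,v)$ tend to $1$ and $2/d$ as $t\to\infty$. Let $b_1$ be the limit for the working model and $b_2$ the limit for the true one. Choose $x>0$ with $e^{2x}-1=b_1$.

**One step.** Let $F^-$ be a nonzero, finitely supported measure on $[1,\infty)$, with associated field $Z^-$. Fix $w>0$. Under either model, the field associated with $F^-+w\delta_t$ is $Z^-+\sqrt w\,Y_t$, where $Y_t$ is independent of $Z^-$ and has kernel $E_t$ or $W_t$.

We observe this field on a finite set $U$ containing no vertex, and at one point at distance $x/t$ from $v$. We predict its value at $v$. By (5), as $t\to\infty$, the covariances converge to those of the following nondegenerate problem:

$$\text{predict }\ Z^-(v)+\sqrt w\,Y\quad\text{from}\quad Z^-(v)+\sqrt w\,e^{-x}(Y+\xi)\ \text{ and }\ Z^-(u)+\sqrt w\,\xi_u,\ u\in U.$$

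Here $Z^-$, $Y$, $\xi$ and the $\xi_u$ are independent. Under model $i$, the variance of $Y$ is $b_i$. Under both models, $\xi$ has variance $b_1$ and the $\xi_u$ have variance one.

If $Z^-$, all the $\xi_u$ and $Y+\xi$ were known, the best predictor under model $i$ would be

$$Z^-(v)+\sqrt w\,\frac{b_i}{b_i+b_1}(Y+\xi).\tag{11}$$

Let $U$ contain more and more points, closer and closer to $v$. The average of the observations at these points tends to $Z^-(v)$ in mean square. The distance from (11) to the span of the data therefore tends to zero, and the kriging predictor under model $i$ tends to (11). This convergence holds under both models, because part 1 of Theorem 3.1 makes their norms equivalent uniformly in $U$. Hence the loss tends to

$$\frac{(b_1+b_2)/4}{b_1b_2/(b_1+b_2)}=\frac{(d+2)^2}{8d}.$$

So, for any $w>0$ and any $k$, we can choose a $1/k$-dense set $U$, and then $t\ge1$, for which the loss is within $1/k$ of this value.

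**Iteration.** Start from $F_0=\delta_1$. Apply the step to obtain $F_k=F_{k-1}+w_k\delta_{t_k}$ and a design $\mathcal D_k$. The kernels $E_t$ and $W_t$ are bounded uniformly in $t\ge1$, and the loss on $\mathcal D_k$ is continuous in the covariances. We can therefore choose $w_{k+1}\le w_k/2$ so small that adding any mass of at most $2w_{k+1}$ on $[1,\infty)$ changes this loss by less than $1/k$.

The function

$$\Psi(h)=e^{-h}+\sum_{k\ge1}w_ke^{-t_kh}$$

is a profile, and the designs $\mathcal D_k$ are dense. The loss in predicting $Z(v)$ from $\mathcal D_k$ is within $2/k$ of $(d+2)^2/(8d)$. This completes the proof of Theorem 3.2. ∎
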